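# On Learning Algorithms for Nash Equilibria: Almost Sure Cycling and a Tight 1/2 Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** How badly do learning algorithms fail to find Nash equilibria? Daskalakis, Frongillo, Papadimitriou, Pierrakos and Valiant showed that the cumulative distributions of multiplicative weights diverge in a 3×3 game of Shapley, and conjectured that a much larger class of algorithms fails. We prove such a result for a class defined by simple inequalities, which contains multiplicative weights and the standard forms of follow-the-regularized-leader. The players may use different, history-dependent algorithms. With sampled feedback, from every initial condition and with probability one, the limit points of the cumulative distributions form one explicit hexagon around the equilibrium. The same holds for Exp3 with bandit feedback. We then construct, for every $\delta>0$, a single game in which every pair of algorithms in the class, with sampled feedback, almost surely ends up permanently outside the set of $(1/2-\delta)$-approximate equilibria. The constant $1/2$ is optimal.

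## 1 Introduction

In zero-sum games, the time averages of no-regret learning approach the Nash equilibria. These averages, the *cumulative distributions*, may converge even when day-to-day play does not. Instability results for day-to-day play [11, 15] therefore leave open whether learning finds equilibria on average.

Shapley [17] answered this negatively for fictitious play, and Daskalakis et al. [8] did so for multiplicative weights with constant step sizes. The main theorem of [8] is for players who observe expected payoffs. Its theorem for sampled actions concerns the first exit of the current strategies from a neighborhood of the equilibrium, and the bandit case is only outlined. The authors ask for a lower bound against a broad class of algorithms.

Much is known about the cycle behind these examples. It attracts time averages of the replicator dynamics [12], and Biggar and Papadimitriou [5] recently characterized the stability of such cycles. Time averages of many learning algorithms are perturbed best-response trajectories [4, 14, 18]. The result closest to ours is that of Viossat and Zapechelnyuk [18]: in a version of Shapley's game, a large class of no-regret dynamics approaches *either* the hexagon *or* the equilibrium. A lower bound has to exclude the second alternative. General set-valued methods reach an attractor with positive probability [10]. The classical probability-one results [3, 16] require a fixed smooth vector field, which is not available here.

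Our first result excludes the equilibrium. We ask, roughly, that an algorithm favor actions with higher cumulative payoff, react to leads that are small compared with the elapsed time, and not overreact to a single round. Any two such algorithms almost surely approach the hexagon under sampled feedback (Theorem 2). Theorems 1 and 3 treat the other two settings of [8]. We replace the potential of [8], which is tailored to multiplicative updates, by one whose monotonicity comes from the rearrangement inequality.

Our second result determines how large the failure can be. Conitzer [7] showed that fictitious play asymptotically achieves a $1/2$-approximate equilibrium. Goldberg, Savani, Sørensen and Ventre [13] showed that this is tight along one trajectory from a prescribed start, and suggested extending their bound to the algorithms of [8]. Theorem 4 extends it to our whole class, with probability one.

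## 2 The Model

### 2.1 Learning Environments

We consider symmetric games $(R,R^T)$. In round $t$ the players choose distributions $x_t,y_t$, which may depend on the entire past, and independently draw actions $i_t,j_t$ from them. The cumulative distributions are $\bar x_t=\frac1t\sum_{r\le t}x_r$ and $\bar y_t=\frac1t\sum_{r\le t}y_r$. The players keep score vectors $U_t,V_t$, with arbitrary initial values.

**Definition 1.** The increment $U_{t+1}-U_t$ equals

- $Ry_t$ in the *distribution payoff setting*;
- $Re_{j_t}$ in the *stochastic setting*;
- $e_{i_t}R_{i_tj_t}/x_{t,i_t}$ in the *multi-armed setting*, where strategies have full support.

The column player's scores are defined symmetrically.

We write $\mathbb E_t$ and $\mathrm{Var}_t$ for moments conditional on everything before the draws of round $t$. Constants in $O(\cdot)$ may depend on the sample path. We use the following form of the martingale strong law [9, §4.5].

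**(M)** If $M_t$ is a sum of martingale differences whose conditional variances are finite and sum to $\mathcal V_t$, then almost surely $M_t=O(1+\mathcal V_t^{3/5})$.

In the multi-armed setting we will always have $1/x_{t,i},1/y_{t,i}=O(\sqrt t)$. Thus in all three settings (M) gives, almost surely,
$$U_t=tR\bar y_t+o(t),\qquad V_t=tR\bar x_t+o(t).\tag{1}$$

### 2.2 Learning Algorithms

**Definition 2.** Given scores $U$, a distribution $x$ is *$(h,\nu)$-responsive* if $U_i>U_j$ implies both $x_i\ge x_j$ and
$$x_j\le\nu\quad\text{or}\quad x_i-x_j\ge (U_i-U_j)/h.$$
A player is *responsive* if almost surely, for every $\nu>0$, her distribution is $(\nu t,\nu)$-responsive for all large $t$.

**Definition 3.** A distribution $x$ is *$B$-smooth* if $U_i\ge U_j$ implies $0\le x_i-x_j\le B(U_i-U_j)$.

A responsive player eventually gives probability at most $\nu$ to every action that trails by more than $\nu t$. She is therefore *mean-based* in the sense of [6].

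*Multiplicative weights* plays $x_{t,i}\propto e^{\eta_tU_{t,i}}$; the algorithm of [8] has $\eta_t=\log(1+\epsilon)$. For $U_i\ge U_j$,
$$x_j\eta_t(U_i-U_j)\le x_i-x_j\le\tfrac12\eta_t(U_i-U_j).$$
So it is $(\eta_t/2)$-smooth, and it is responsive if $t\eta_t\to\infty$.

*Follow-the-regularized-leader* maximizes $\eta_t\langle U_t,x\rangle-\sum_i\chi(x_i)$, where $\chi''$ is continuous and at least $\mu>0$ on $(0,1]$. This covers the Euclidean, Tsallis and log-barrier regularizers. The optimality conditions make it $(\eta_t/\mu)$-smooth. They also give $x_i-x_j\ge\eta_t(U_i-U_j)/\max_{[\nu,1]}\chi''$ when $U_i>U_j$ and $x_j>\nu$, so it too is responsive if $t\eta_t\to\infty$.

Both properties survive adaptive step sizes, vanishing uniform exploration, and arbitrary switching among finitely many such algorithms.

### 2.3 The game

Actions are taken modulo 3. For $0<\beta\le1$, let
$$R_\beta=\begin{pmatrix}0&1&1+\beta\\1+\beta&0&1\\1&1+\beta&0\end{pmatrix}.$$
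The game of [8] is $R_1$, whose unique equilibrium is uniform. Sections 3–5 concern $R_\beta$ for any fixed $\beta$.

Let $\lambda>1/\beta$ be the positive root of $\beta\lambda^3=(1+\beta)\lambda^2+\lambda+\beta$. The *spiral* is the following play in continuous time. For each integer $k$, during $[\lambda^k,\lambda^{k+1})$ the action pair is $(k,k+1)$ if $k$ is even and $(k+1,k)$ if $k$ is odd. Let $(\bar x^*(s),\bar y^*(s))$ be its average over $(0,s]$.

This average traces a hexagon, with period $\Lambda=6\log\lambda$ in $\log s$. In one period, each player's average goes once around the triangle whose vertices are the cyclic shifts of $(\lambda^4,\lambda^2,1)/(\lambda^4+\lambda^2+1)$. For $\beta=1$ this vector is about $(0.85,0.13,0.02)$.

**Definition 4.** Play *follows the spiral* if there are phases $\theta_t\in\mathbb R/\Lambda\mathbb Z$ such that
$$(\bar x_{\lceil st\rceil},\bar y_{\lceil st\rceil})-(\bar x^*,\bar y^*)(se^{\theta_t})\to0$$
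as $t\to\infty$, locally uniformly in $s>0$.

In that case the limit points of $(\bar x_t,\bar y_t)$ are exactly the hexagon.

Let $u,v,p,q$ be the projections of $U,V,x,y$ onto the plane of vectors with sum zero, and put $z=(u,v)$. Norms are Euclidean. On this plane $R_\beta$ acts as $A=\beta P-I$, where $Pe_i=e_{i+1}$, and $A^TA=(1+\beta+\beta^2)I$. In every setting, the increment $\Delta_t=z_{t+1}-z_t$ has conditional mean $w_t=(Aq_t,Ap_t)$.

## 3 Distribution Payoff Setting

The argument has three parts, all of which are reused in the other settings. We find a potential with nonnegative first-order drift. We add a correction that makes the drift strictly positive. Finally, we show that play which does not converge to the equilibrium follows the spiral.

We first note that the condition $t\eta_t\to\infty$ cannot be omitted.

**Proposition 1.** *If both players use multiplicative weights with step sizes at most $1/t$, then in the distribution payoff and stochastic settings play almost surely converges to the uniform equilibrium.*

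*Proof.* Smoothness gives $|p_t|\le|u_t|/(2t)$. By (1), $\limsup|p_t|\le\frac{\sqrt3}2\limsup|q_t|$. The same holds with the players exchanged. □

**Theorem 1.** *In the distribution payoff setting, play follows the spiral in each of the following cases.*

*(a) Both players are responsive and are $B$-smooth in every round, with $B<1$, and $\langle u_1,v_1\rangle<0$.*

*(b) Each player uses multiplicative weights with her own fixed sequence of step sizes, satisfying $\sup_t\eta_t<2$ and $t\eta_t\to\infty$, and the initial scores lie outside a certain set of measure zero.*

Our potential, an indefinite form in the style of Chetaev's instability method, is
$$Q(z)=-\langle u,v\rangle.$$
Put $D(u,x)=-\langle u,Ap\rangle$ and $D=D(u,x)+D(v,y)$. Writing $Q_t=Q(z_t)$, we have
$$\mathbb E_tQ_{t+1}-Q_t=D_t-\mathbb E_t\langle u_{t+1}-u_t,\,v_{t+1}-v_t\rangle.\tag{2}$$
In the first two settings the last expectation equals $\langle Ap_t,Aq_t\rangle$.

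**Lemma 1.** *If $x,y$ are ordered like $u,v$, then $D\ge0$. If they are $B$-smooth, then $|p|^2+|q|^2\le BD$ and $|\langle Ap,Aq\rangle|\le BD$.*

*Proof.* Label the actions $i,j,k$ so that the gaps
$$s=u_i-u_j,\quad s'=u_j-u_k,\quad d=x_i-x_j,\quad d'=x_j-x_k$$
are nonnegative. Then $D(u,x)=(1-\beta)\langle u,p\rangle+\beta\langle u,x-Px\rangle$, where
$$\begin{aligned}3\langle u,p\rangle&=sd+s'd'+(s+s')(d+d'),\\ \langle u,x-Px\rangle&=sd+s'd'+\begin{cases}sd'&\text{if }j=i+1,\\ s'd&\text{if }j=i-1.\end{cases}\end{aligned}\tag{3}$$
Hence $D\ge0$. Since $|p|^2=\frac23(d^2+dd'+d'^2)$, smoothness gives $BD(u,x)\ge(1+\beta/2)|p|^2$. Finally,
$$|\langle Ap,Aq\rangle|\le\tfrac12(1+\beta+\beta^2)(|p|^2+|q|^2)\le(1+\beta/2)(|p|^2+|q|^2).\qquad\square$$

When $\beta=1$, the drift $D$ can vanish far from the equilibrium. The next lemma repairs this.

**Lemma 2.** *There are constants $\nu,c>0$ and a homogeneous cubic polynomial $H$ with the following property. For $h>0$, put $g=\sqrt{|z|^2+h^2}$ and $G(z,h)=H(z)/g$. If $x,y$ are $(h,\nu)$-responsive, then*
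$$D+\langle\nabla_zG,w\rangle\ge c|z|^2/g.$$

*Proof.* If $\beta<1$, take $H=0$ and $\nu=1/6$. Responsiveness gives $d+d'\ge\min\{1/6,(s+s')/h\}$, and $s+s'\ge|u|$. Now apply (3) to the player whose centered scores have the larger norm.

Let $\beta=1$. By scaling $(z,h)$, assume $|z|=1$. Put $X_l=(v_{l+1}-v_l)/3$ and $Y_l=(u_{l+1}-u_l)/3$. Their derivatives in the direction $w$ are $p_l$ and $q_l$. Define
$$H_0=\sum_l\Big(\tfrac16(X_l^3+Y_l^3)-X_lY_l(X_l+Y_l)\Big).$$
Its derivative in the direction $w$ is
$$\dot H_0=\sum_lp_l\big(\tfrac12X_l^2-2X_lY_l-Y_l^2\big)+\sum_lq_l\big(\tfrac12Y_l^2-2X_lY_l-X_l^2\big).$$
The quantity $\Gamma=g\langle\nabla(H_0/g),w\rangle=\dot H_0-g^{-2}H_0\langle z,w\rangle$ satisfies $|\Gamma|\le C$ for an absolute constant $C$. We claim that, for some $\nu>0$, responsiveness and $gD\le\nu$ together imply $\Gamma\ge\nu$. The lemma then follows with $H=\nu H_0/(2C)$.

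Suppose the claim fails along a sequence $\nu\to0$. Pass to a subsequence on which $z,x,y,g^{-2}$ converge and the labels in (3) are constant. Consider a player, say the row player, whose limiting $u$ is nonzero. Recall that $g\ge\max\{1,h\}$.

Suppose $s>0$ in the limit. Then $x_j\to0$, since otherwise responsiveness gives $gD\ge s^2$. But then $d\to1$, contradicting $D\to0$. So in the limit $s=0$ and $s'>0$. Responsiveness now forces $x_k\to0$, and (3) forces $d'\to0$ and $j=i+1$. Thus in the limit $x=e_i$ and $u_i=u_{i+1}>u_{i+2}$.

By symmetry we may assume that $x=e_1$ and $Y=(0,-a,a)$ with $a>0$. Either $v=0$ or the column player has the same form. This leaves four cases, with $b>0$.

- If $X=0$, then $H_0=0$ and $\dot H_0=\frac23a^2-\frac12q_1a^2\ge\frac13a^2$.
- If $y=e_1$ and $X=(0,-b,b)$, then $H_0=0$ and $\dot H_0=\frac13(a^2+b^2)+\frac83ab$.
- If $y=e_2$ and $X=(b,0,-b)$, then $\dot H_0=\frac16(a^2+b^2)+\frac23(a-b)^2$ and $-H_0\langle z,w\rangle=3ab(a-b)^2$.
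- The case $y=e_3$ is the previous one with the players exchanged.

In each case the limit of $\Gamma$ is positive, a contradiction. □

We record the one-step form of this lemma. Differentiation gives
$$|G|+|h\,\partial_hG|\le C|z|^2,\qquad|\nabla G|\le C|z|,\qquad\|\nabla^2G\|\le C|z|/g.$$
Let $h_t$ be deterministic with $h_t\le h_{t+1}\le(1+1/t)h_t$. Put $G_t=G(z_t,h_t)$ and $g_t=(|z_t|^2+h_{t+1}^2)^{1/2}$. First replace $h_t$ by $h_{t+1}$, and then apply Taylor's theorem in $z$. Whenever both distributions are $(h_t,\nu)$-responsive, this yields
$$\mathbb E_tG_{t+1}-G_t\ge-D_t+\frac{c|z_t|^2}{g_t}-\frac{C|z_t|^2}t-\frac C{g_t}\mathbb E_t\big[(|z_t|+|\Delta_t|)|\Delta_t|^2\big].\tag{4}$$
The gradient bound also gives
$$\mathrm{Var}_tQ_{t+1}+\mathrm{Var}_tG_{t+1}\le C\,\mathbb E_t\big[(|z_t|+|\Delta_t|)^2|\Delta_t|^2\big].\tag{5}$$
The constants here depend only on $\beta$.

The next lemma is the dichotomy of [18] for our games. We prove it directly, using rescaled limits as in [4, 14] and run lengths as in [17].

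**Lemma 3.** *If both players are responsive and (1) holds, then almost surely either $z_t=o(t)$ or play follows the spiral.*

*Proof.* By Arzelà–Ascoli, every sequence $T\to\infty$ has a subsequence along which $\frac1T\sum_{t\le sT}(x_t,y_t)$ converges locally uniformly in $s\ge0$. Write the limit as $\int_0^s(x,y)$. By (1), $z_{\lceil sT\rceil}/T$ converges to a Lipschitz *limit path* $z(s)$ with $z(0)=0$ and $\dot z=(Aq,Ap)$. Since the players are mean-based, at almost every time they play only *leaders*, meaning actions of maximal score. We classify these paths.

*The potential is positive after departure.* We have $\dot Q=D\ge0$. Moreover, $D$ cannot vanish almost everywhere on an interval where $z\ne0$. For $\beta<1$ this is immediate from (3). For $\beta=1$, suppose $u\ne0$ on such an interval. Then (3) forces $x=e_i$ and $u_i=u_{i+1}$ there, for a fixed $i$. The tie forces $y_i=1/3$. But $v$ has constant nonzero velocity, so $v\ne0$ almost everywhere, and (3) forces $y$ to be pure, a contradiction. Hence there is $s_0\in[0,\infty]$ such that $z=0$ up to time $s_0$ and $Q>0$ afterwards.

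*Ties break immediately.* At a time $s>s_0$, neither $u$ nor $v$ is zero, and the players do not have the same pair of leaders, since $Q>0$. If one player has a sole leader, the other's best leader against it at once becomes her sole leader. Otherwise, by symmetry, the leader sets are $\{1,2\}$ and $\{2,3\}$. Row 1 beats row 2 against both columns, so the sole leaders at once become 1 and 2.

The players never have the same sole leader. While they do, all their leads shrink, so going backwards the leads would remain positive down to time $s_0$.

*Run lengths.* Call a period with sole leaders $k$ and $k+1$ a phase. For the player of $k$, the centered scores of actions $k,k+1,k+2$ change at rates $0,-1,\beta$, up to a common constant. For the other player the rates are $-1,\beta,0$. The phase therefore ends with the first player switching to $k+2$, which starts the next phase. A phase in progress at time $s$ ends within time $O(|z(s)|)=O(s-s_0)$. So the switches accumulate at $s_0$.

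At the start of a phase, let $a_1,a_2$ be the first player's leads over $k+2$ and $k+1$, and let $a_3$ be the second player's lead over $k$. The second player's actions $k+1$ and $k+2$ are tied. The phase lasts $a_1/\beta$, and the next one starts with the leads
$$\big((1+1/\beta)a_1+a_3,\;\;a_1,\;\;a_1/\beta+a_2\big).$$
This map is a primitive nonnegative matrix with Perron root $\lambda$. Every phase has infinitely many predecessors, so its vector of leads lies in the image of the nonnegative orthant under every power of the matrix. By Perron–Frobenius, it is a Perron vector. Successive phase lengths thus have ratio exactly $\lambda$.

Consequently, every nonzero limit path is a rescaled spiral started at time $s_0$. By self-similarity it satisfies $Q(z(s))\ge m(s-s_0)^2$ for $s\ge s_0$, where $m>0$ depends only on $\beta$.

*No return.* Suppose $z_t\ne o(t)$. Then some limit path is nonzero, so we can choose $0<\varepsilon<\min\{m,\limsup Q_t/t^2\}$. Suppose also that $z_{T'}/T'\to0$ along some sequence. Let $T$ be the last time before $T'$ with $Q_T\ge\varepsilon T^2$. Take a limit path at the scales $T$, with $T'/T\to S\in[1,\infty]$. It has $Q(z(1))\ge\varepsilon$.

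If $S<\infty$, then $z(S)=0$, contradicting the monotonicity of $Q$. If $S=\infty$, then $Q(z(s))\le\varepsilon s^2$ for all $s>1$, contradicting $\varepsilon<m$. Hence $\liminf|z_t|/t>0$, and every limit path has $s_0=0$. By compactness, play follows the spiral. □

*Proof of Theorem 1.* In both cases the players are $B$-smooth with $B<1$. By (2) and Lemma 1, $Q_{t+1}-Q_t\ge2\varepsilon D_t$, where $\varepsilon=(1-B)/2$.

Suppose $z_t=o(t)$. Take $h_t=\delta t$ and $W_t=Q_t+\varepsilon G_t$, so that $|W_t|\le C|z_t|^2$. Eventually $g_t\le2\delta t$. Since $|\Delta_t|^2\le3D_t$, the last term of (4) is $o(1)D_t$. For small enough $\delta$ and all large $t$, therefore,
$$W_{t+1}-W_t\ge\tfrac\varepsilon2D_t+(3|W_t|+|z_t|^2)/t.$$
If $W_t>0$ at such a time, then $W_t$ grows at least as fast as $t^3$, which is impossible. So $W_t\le0$ eventually, and summing gives
$$\sum_tD_t<\infty,\qquad\sum_t|z_t|^2/t<\infty.\tag{6}$$
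In case (a) this contradicts $Q_t\ge Q_1>0$, and Lemma 3 finishes the proof.

In case (b), call the step sizes $\eta_t,\eta_t'$. By Lemma 1, (6) gives $p_t,q_t\to0$, and hence $\eta_tu_t,\eta_t'v_t\to0$. Fix a small $r>0$. Let $N_T$ be the set of states at time $T$ whose trajectories satisfy (6) and have $|\eta_tu_t|,|\eta'_tv_t|\le r$ for all $t\ge T$.

Denote by tildes the differences between two such trajectories. The derivative of the exponential-weights map at zero is $I/3$ on the plane. Thus $\tilde u=(3/\eta_t)(\tilde p+e)$, where $|e|\le\beta|\tilde p|/4$ if $r$ is small. Since $-\langle\tilde p,A\tilde p\rangle=(1+\beta/2)|\tilde p|^2$, we get $-\langle\tilde u,A\tilde p\rangle\ge\frac32|\tilde p|^2$, and likewise for the column player. The expansion (2) now shows that $Q(\tilde z_t)$ is nondecreasing for $t\ge T$.

By (6), $\liminf|\tilde z_t|=0$. So $Q(\tilde z_T)\le0$, that is, $|\tilde u_T-\tilde v_T|\le|\tilde u_T+\tilde v_T|$. Thus $N_T$ lies in a two-dimensional Lipschitz graph and is null.

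Each update map is analytic, and its Jacobian determinant tends to 1 as both distributions become pure. It is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null. The initial states that reach some $N_T$ form a null set, and Lemma 3 applies to all the others. ■

*Remark.* The proof in [8] is written out for equal step sizes, where the exceptional set is $\{u=v\}$. For $\beta=1$ and unequal constant steps $\eta,\eta'<2$, the linearized dynamics multiply $\sqrt\eta\,u\pm\sqrt{\eta'}\,v$ by $I\pm\frac13\sqrt{\eta\eta'}A$. The stable manifold is then tangent to $\sqrt\eta\,u=\sqrt{\eta'}\,v$, so the exceptional set differs from the one stated in [8].

## 4 Stochastic Setting

Sampling removes the exceptional initial conditions. It also removes the restriction on the size of a constant step.

**Theorem 2.** *In the stochastic setting, suppose that either*

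*(a) both players are responsive and, for some constant $B<1$, are $B$-smooth in all sufficiently late rounds; or*

*(b) both use multiplicative weights, with possibly different and adaptive step sizes that are bounded by a constant $\bar\eta$ and satisfy $t\eta_t\to\infty$.*

*Then, from any initial scores, play almost surely follows the spiral.*

The smoothness assumption in (a) cannot simply be dropped. Two copies of deterministic fictitious play with equal initial scores are responsive, but they keep $u_t=v_t$ and so cannot follow the spiral.

We need two lemmas. The first controls the second-order term in (2).

**Lemma 4.** *Under the hypotheses of Theorem 2, there are $\varepsilon>0$ and a function $\Psi$ such that $\Psi_t=\Psi(z_t)$ satisfies $0\le\Psi_t\le C(1+|z_t|^2)$ and $|\Psi_{t+1}-\Psi_t|\le C(1+|z_t|)$, and for all large $t$,*
$$\mathbb E_t[Q_{t+1}+\Psi_{t+1}]\ge Q_t+\Psi_t+2\varepsilon D_t.$$

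*Proof.* In case (a), take $\Psi=0$ and use Lemma 1.

In case (b), we first show that $sd+s'd'\ge9(d+d')$ when $|u|$ is large, in the notation of (3). This is clear if $s,s'\ge9$. Otherwise use $d=x_j(e^{\eta s}-1)$ and $d'=x_j(1-e^{-\eta s'})$. If $s'<9$, then $s$ is large and $d\ge d'$. If $s<9$, then $s'$ is large and $d\le e^{9\bar\eta}d'$. Either way the inequality follows.

By (3), $D(u,x)\ge6|p|$ for large $|u|$. So $|\langle Ap,Aq\rangle|\le3|p||q|\le D/2$ whenever $z$ is outside a fixed ball $K$.

Let $m=\max_KQ$. Repeating the action pair $(1,2)$ for $n$ rounds increases $Q$ by $\frac13(1+\beta+\beta^2)n^2+O(n)$, uniformly over starting points in $K$. Hence it reaches $\{Q\ge m+1\}$ within some $n_0$ rounds, while staying in a larger ball $K'$. On $K'$, every action pair has probability at least some constant $\pi>0$.

Let $n(z)\in\{0,1,\dots,\infty\}$ be the least number of repetitions of $(1,2)$ that take $z$ to $\{Q\ge m+1\}$ with all earlier states in $K'$. Put
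$$\psi(z)=\max\{(Q(z)-m)_+,\ (\pi/2)^{n(z)}\}.$$
Where the second term is strictly larger, we have $1\le n(z)<\infty$, and the expected next value is at least $\pi(\pi/2)^{n(z)-1}=2\psi(z)$. This covers $K$, where the drift is thus at least $(\pi/2)^{n_0}$. At every other point $Q$ has nonnegative drift, and so does $\psi$, by Jensen's inequality. Since $|\langle Ap,Aq\rangle|\le3$, we can take $\Psi=3(2/\pi)^{n_0}\psi$ and $\varepsilon=1/4$. □

The second lemma says that a drift which outgrows the noise forces impossibly fast growth.

**Lemma 5.** *Let $W_t$ be adapted, with finite conditional variances. Let $b_t\ge0$ and $S_t=\sum_{r<t}b_r$. The event that all of the following hold has probability zero:*

1. *$W_t=O(t^2)$ and $S_t\to\infty$;*
2. *$\sum_{r<t}r^{-2}\mathrm{Var}_rW_{r+1}=O(S_t^{3/2})$;*
3. *for some $c>0$ and all large $t$, $\ \mathbb E_tW_{t+1}-W_t\ge ctb_t+(9|W_t|-O(1))/t$.*

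*Proof.* Let $a_t=\mathbb E_tW_{t+1}/(t+1)-W_t/t$ and $L_t=\sum_{r<t}a_r$. On the event in question,
$$a_t\ge cb_t/2+(4|W_t|-O(1))/t^2,$$
so $L_t\ge cS_t/2-O(1)$. By (M), $W_t/t-L_t=O(S_t^{9/10})=o(L_t)$. Hence $a_t\ge2L_t/t$ eventually. This gives $L_t=\Omega(t^2)$ and $W_t=\Omega(t^3)$, a contradiction. □

*Proof of Theorem 2.* By Lemma 3, it suffices to show that the event $z_t=o(t)$ is null. Put
$$b_t=D_t/t+|z_t|^2/t^2,$$
replacing it by zero in the finitely many rounds where it may be negative. We show that, almost surely, $\sum b_t<\infty$ on this event, and then that $\sum b_t=\infty$.

Take $h_t=\delta t$ and $W_t=Q_t+\Psi_t+\varepsilon G_t$. Then $|W_t|\le C(1+|z_t|^2)$, with $C$ independent of $\delta$. The increments $\Delta_t$ are bounded, so the last term of (4) has size at most $c|z_t|^2/(2g_t)+O(1/t)$. On the event $z_t=o(t)$ we eventually have $g_t\le2\delta t$, and so
$$\mathbb E_tW_{t+1}-W_t\ge\varepsilon D_t+\Big(\frac{\varepsilon c}{4\delta}-C\Big)\frac{|z_t|^2}t-O(1/t).$$
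For small $\delta$, this is condition 3 of Lemma 5. By (5) and Lemma 4, the sum in condition 2 is $O(1+S_t)$. Lemma 5 therefore gives $\sum b_t<\infty$ almost surely on this event.

We now use the noise. Under uniform draws, the increments of $u$ and $v$ are independent and centered, with covariance $\kappa I$ on the plane, where $\kappa=(1+\beta+\beta^2)/3$. The increment of $Q$ then has second moment $\kappa|z_t|^2+2\kappa^2$. If all entries of $x_t,y_t$ are at least $1/6$, each action pair has at least a quarter of its uniform probability, so
$$\mathbb E_t(Q_{t+1}-Q_t)^2\ge c(1+|z_t|^2).$$
If some entry is below $1/6$, Lemma 1 gives $D_t\ge c$ instead. In either case $|\mathbb E_tQ_{t+1}-Q_t|\le CD_t$. These statements hold for large $t$, with $B=\bar\eta/2$ in case (b).

Let $\varphi(r)=(1+|r|)\log(1+|r|)-|r|$. Then $|\varphi'(r)|=\log(1+|r|)$ and $\varphi''(r)=1/(1+|r|)$. In both cases, Taylor's theorem gives
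$$\mathbb E_t\varphi(Q_{t+1})-\varphi(Q_t)\ge c-CD_t\log t.$$
Also $0\le\varphi(Q_t)\le C|z_t|^2\log t$. So the process $\varphi(Q_t)/(t\log t)$ has drift at least $c/(t\log t)-Cb_t$ and conditional variance at most $C(1+|z_t|^2)/t^2$.

On the event $\sum b_t<\infty$, this process tends to infinity, by (M) and the divergence of $\sum1/(t\log t)$. Then $|z_t|^2/t\to\infty$, which contradicts $\sum b_t<\infty$. ■

## 5 Multi-armed Setting

Here the second-order term in (2) works in our favor, but the noise is unbounded. Some exploration is necessary. Under the exploration-free rule of [8], repeated draws of $(2,1)$ make all other probabilities decay geometrically, so with positive probability play stays at $(2,1)$ forever.

**Theorem 3.** *In the multi-armed setting, suppose that each player satisfies the following conditions, stated for the row player.*

*(i) For every $\nu>0$ there is a constant $C_\nu$ such that, almost surely, $x_t$ is $(C_\nu\sqrt t,\nu)$-responsive for all large $t$.*

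*(ii) Almost surely, $1/\min_ix_{t,i}$ is both $O(\sqrt t)$ and $o(t^{1/4}+|u_t|)$.*

*Then, from any initial scores, play almost surely follows the spiral.*

These conditions hold for Exp3 [1], which mixes multiplicative weights with uniform exploration at rate $\gamma_t$, under the usual tuning $\eta_t,\gamma_t=\Theta(t^{-1/2})$. Condition (i) follows from Section 2.2. For (ii), we have $1/x_{t,i}=O(\min\{\sqrt t,e^{2\eta_t|u_t|}\})$. This is $O(t^{1/5})$ if $2\eta_t|u_t|\le\frac15\log t$, and it is $o(|u_t|)$ otherwise.

*Proof.* By Lemma 3, it suffices to rule out the event $z_t=o(t)$, on which we now work. Let $\sigma_t$ be the reciprocal of the smallest entry of $x_t$ and $y_t$. Then $|\Delta_t|\le C\sigma_t$ and $\mathbb E_t|\Delta_t|^2\le C\sigma_t$. The importance weights cancel in (2):
$$\mathbb E_t\langle u_{t+1}-u_t,v_{t+1}-v_t\rangle=\sum_{i,j}R_{ij}R_{ji}\big(\mathbf 1_{i=j}-\tfrac13\big)=-2(1+\beta).$$

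Take $h_t=C_\nu\sqrt t$, with $\nu$ from Lemma 2 and $C_\nu$ valid for both players. Put
$$W_t=Q_t+G_t,\qquad b_t=\frac{1+|z_t|^2/g_t}t,\qquad\rho_t=\frac{|z_t|}{\sqrt t}.$$
By (ii), the last term of (4) is $o((|z_t|^2+\sqrt t)/g_t)=o(tb_t)$. Since $g_t=o(t)$, both $|z_t|^2/t$ and $|W_t|/t$ are also $o(tb_t)$. So conditions 1 and 3 of Lemma 5 hold.

By (5), (ii) and $g_t=O((1+\rho_t)\sqrt t)$,
$$t^{-2}\mathrm{Var}_tW_{t+1}=O(|z_t|^2t^{-3/2}+1/t)=O((1+\rho_t)b_t).$$
Condition 2 will therefore follow once we show that $m_t=1+\max_{r\le t}\rho_r$ is $O(\sqrt{S_t})$.

Let $f(\zeta)=(|\zeta|-2)_+^2$, whose gradient is 2-Lipschitz, and put $f_t=f(z_t/\sqrt t)$. If $\rho_t\le1$ and $t$ is large, then $|\Delta_t|=o(\sqrt t)$ by (ii), so $f_{t+1}=0$. Thus for all large $t$,
$$f_{t+1}-f_t\le\xi_t:=\mathbf 1_{\rho_t>1}\Big(\frac{\langle\nabla f(z_t/\sqrt t),\Delta_t\rangle}{\sqrt t}+\frac{|\Delta_t|^2}t\Big).$$
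When $\rho_t>1$ we have $\rho_t/\sqrt t=O(b_t)$. As $w_t$ is bounded and $\sigma_t=O(\sqrt t)$, it follows that $\mathbb E_t\xi_t=O(b_t)$ and $\mathbb E_t\xi_t^2=O(\rho_tb_t)$. Summing and applying (M) gives
$$m_t^2=O\big(S_t+(m_tS_t)^{3/5}\big).$$
Hence $m_t=O(\sqrt{S_t})$, and Lemma 5 shows that the event is null. ■

## 6 Approximate Equilibria

We now consider larger games, with payoffs in $[0,1]$. The row player's *gap* at time $t$ is $\max_i(R\bar y_t)_i-\bar x_t^TR\bar y_t$, and the column player's is defined symmetrically. The cumulative distributions form an $\varepsilon$-approximate equilibrium when both gaps are at most $\varepsilon$. Conitzer's argument [7] gives an upper bound.

**Proposition 2.** *In the stochastic setting, in any game, the gap of a responsive player almost surely has limit superior at most $1/2$.*

*Proof.* By (1), $x_r$ is an $o(1)$-best response to $\bar y_r$. For $t\ge r$, it therefore falls short of a best response to $\bar y_t$ by at most $1-r/t+o(1)$, where the error vanishes as $r\to\infty$. Average over $r\le t$. □

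**Theorem 4.** *For every $\delta>0$ there is a finite symmetric game with payoffs in $[0,1]$ that has the following property. In the stochastic setting with zero initial scores, for any players satisfying (a) or (b) of Theorem 2, almost surely both gaps exceed $1/2-\delta$ at all sufficiently large times.*

The game does not depend on the algorithms, and under (a) they may behave arbitrarily for any finite number of rounds.

An action will have three coordinates. The *clock* plays $R_\beta$, and cycles by Theorem 2. The *dial* is paid, by Brier's quadratic scoring rule [2], to report the phase of the opponent's clock. The *bet* carries almost all of the payoff, and is paid for being ahead of the opponent's dial. Old bets lose their value, but they remain in the cumulative distribution.

*Proof.* Let $\mathbb T=\mathbb R/\Lambda\mathbb Z$ and $\tau(\theta)=\bar x^*(e^\theta)$. By Section 2.3, $\tau$ is a homeomorphism from $\mathbb T$ onto the boundary of a triangle. Shifting the spiral by three phases exchanges the players, so $\bar y^*(e^\theta)=\tau(\theta+\Lambda/2)$. It therefore suffices to treat the row player.

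Let $\Theta$ consist of $N\ge2$ equally spaced points of $\mathbb T$. Let $f$ be the indicator of the arc $[0,\Lambda/2]$, and let $\alpha=N^{-2}$. The actions are the triples $(i,k,m)\in\{1,2,3\}\times\Theta\times\Theta$. The payoff of $(i,k,m)$ against $(i',k',m')$ is
$$\alpha R_\beta(i,i')+\alpha\big(1-\tfrac12|\tau(k)-e_{i'}|^2\big)+(1-3\alpha)f(m-k')\ \in[0,1].$$
For fixed $\beta$, write $\mathrm{err}$ for any quantity whose absolute value has limit superior, as $t\to\infty$, at most a deterministic bound that tends to zero as $N\to\infty$.

*The clock.* The score of $(i,k,m)$ is $\alpha$ times the $R_\beta$-score of $i$, plus terms independent of $i$. Sum Definitions 2 and 3 over $(k,m)$. An $(h,\nu)$-responsive distribution has an $(h/\alpha,N^2\nu)$-responsive clock marginal. A $B$-smooth distribution has a $B$-smooth marginal, since $N^2\alpha=1$. Under multiplicative weights, the marginal is multiplicative weights with step $\alpha\eta_t$.

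So Theorem 2 applies, and the clocks almost surely follow the spiral. Since $\tau^{-1}$ is uniformly continuous, their phases satisfy
$$\theta_{\lceil st\rceil}=\theta_t+\log s+o(1)\tag{7}$$
locally uniformly in $s>0$.

*The dial.* Up to terms independent of $k$, the column player's average score for dial $k$ is $-\frac\alpha2|\tau(k)-\tau(\theta_t)|^2+o(1)$. Being mean-based, she puts probability $1-o(1)$ on dials $k=\theta_t+\mathrm{err}$.

*The bet.* By (7), the average of $f(m-k')$ under the column player's cumulative distribution is $F(m-\theta_t)+\mathrm{err}$, uniformly in $m$, where
$$F(\phi)=\int_0^1f(\phi-\log s)\,ds.$$
The jumps of $f$ are harmless here: the set of $s$ for which $\phi-\log s$ is within $r$ of a jump has measure $O(r)$, uniformly in $\phi$.

We have $0<F<1$ and $F'=F-f$ away from the jumps. So $F$ is continuous and has its unique maximum at $0$. With $\omega=e^{-\Lambda/2}=\lambda^{-3}<\beta^3$, direct integration gives
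$$F(0)=\frac1{1+\omega},\qquad F(\log s)=sF(0)\quad\text{for }\omega\le s\le1.$$
The row player is mean-based too, so she puts probability $1-o(1)$ on bets $m=\theta_t+\mathrm{err}$.

*The gap.* By (7), her bets in round $\lceil st\rceil$ are worth $F(\log s)+\mathrm{err}$ against $\bar y_t$. Consider the deviation from $\bar x_t$ that keeps the clock and dial but replaces the bet by the grid point nearest to $\theta_t$. Since $\alpha\to0$ as $N\to\infty$, it gains
$$\int_0^1\big(F(0)-F(\log s)\big)\,ds+\mathrm{err}\ \ge\ F(0)\int_\omega^1(1-s)\,ds+\mathrm{err}=\frac{(1-\omega)^2}{2(1+\omega)}+\mathrm{err}.$$
Choose $\beta$ small and then $N$ large. ■

## 7 Conclusions and Open Problems

Under sampled feedback, the failure found in [8] is shared by every pair of responsive, smooth algorithms. It occurs with probability one, and in the worst case it costs exactly $1/2$ in approximation. This establishes the kind of lower bound conjectured in [8] for algorithms that rank actions by cumulative payoff.

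The conjecture remains open for algorithms that need not respect this ranking, such as optimistic methods and swap-regret minimizers. We have proved the $1/2$ bound only in the stochastic setting, because bandit estimates destroy the additive structure of the scores. It would also be interesting to determine how few actions suffice for a gap of $1/2-\delta$.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.
2. G. W. Brier, "Verification of forecasts expressed in terms of probability," *Monthly Weather Review*, 1950.
3. M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econ. Behav.*, 1999.
4. M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, 2005.
5. O. Biggar and C. Papadimitriou, "Computing stable limit cycles of learning in games," arXiv:2602.11315, 2026.
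6. M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg, "Selling to a no-regret buyer," *EC* 2018.
7. V. Conitzer, "Approximation guarantees for fictitious play," *Allerton* 2009.
8. C. Daskalakis, R. Frongillo, C. H. Papadimitriou, G. Pierrakos, and G. Valiant, "On learning algorithms for Nash equilibria," *SAGT* 2010.
9. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
10. M. Faure and G. Roth, "Stochastic approximations of set-valued dynamical systems: convergence with positive probability to an attractor," arXiv:0905.1858.
11. L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras, "No-regret learning and mixed Nash equilibria: they do not mix," *NeurIPS* 2020.
12. A. Gaunersdorfer and J. Hofbauer, "Fictitious play, Shapley polygons, and the replicator equation," *Games Econ. Behav.*, 1995.
13. P. W. Goldberg, R. Savani, T. B. Sørensen, and C. Ventre, "On the approximation performance of fictitious play in finite games," arXiv:1103.1040.
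14. J. Hofbauer, S. Sorin, and Y. Viossat, "Time average replicator and best-reply dynamics," *Math. Oper. Res.*, 2009.
15. V. Muthukumar, S. Phade, and A. Sahai, "On the impossibility of convergence of mixed strategies with optimal no-regret learning," arXiv:2012.02125.
16. R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.
17. L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, 1964.
18. Y. Viossat and A. Zapechelnyuk, "No-regret dynamics and fictitious play," *J. Econ. Theory*, 2013.
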